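# Can wake benefit alone hold a bird echelon together? Short proofs for the fixed-wing model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Hendrickx showed that echelon formations with realistic spacing are neither Nash equilibria nor group optima of a fixed-wing wake model. We give a short proof in their setting: the same wake parameters, fixed lateral spacing, interactions between 1- and 2-hop neighbors, and any number $n\ge2$ of followers. If the longitudinal gaps lie between $1/3$ and $10$ wingspans, the second-to-last bird gains by dropping behind the last one, so the echelon is not a Nash equilibrium. If the gaps are at most $7472$ wingspans, the group gains when the last bird moves slightly forward, so the echelon is not a local optimum. The proof uses one identity and one inequality for the wake, and no plots. We also reprove their criteria for general benefit functions. Two of these are false as printed, and we prove corrected versions.

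## I. Introduction

A bird flying behind and beside another one receives extra lift from its wake. Fixed-wing calculations of this effect go back to Lissaman and Shollenberger [1] and Hummel [2]. They measure the savings in a given formation. It is a separate question whether birds that seek these savings would stay in that formation.

Shi and Hendrickx [3] posed this question as an equilibrium problem for selfish and for cooperative birds. Their main result is that, in the fixed-wing model, the observed echelons are equilibria for neither. For selfish birds, they prove three derivative tests for two followers and check them on plots of the wake. For cooperative birds, they integrate the wake in closed form, differentiate, and locate the roots of a quadratic. The interests of the birds are studied further in [4]. In different models, Beaver et al. [5] show that flying at individually optimal airspeeds does not produce a V formation, and Pomerenk and Breuer [6] treat flapping wings.

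We prove the main result of [3] (Theorem 4 below) from two observations.

- **Selfish birds.** Suppose the second-to-last bird takes, behind the last bird, the gap that it had behind its predecessor. Its old benefit from the predecessor reappears unchanged, and it now flies in two wakes. Crude bounds show that it gains. This replaces the derivative tests and the plots, works for every $n\ge2$, and covers all the intervals considered in [3].
- **Cooperative birds.** The joint benefit of two birds has the form $\ln(1+\text{decreasing}/\text{increasing})$ as a function of their distance. Its monotonicity on the whole range claimed in [3] is visible without differentiation.

The model, the derivative tests and the use of the last bird in the cooperative case come from [3]. The cancellation in the joint benefit is the one behind Munk's stagger theorem [7]. It also appears in [3], after integration, whereas we perform it first. We know of no earlier use of the move of the second-to-last bird.

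Section II fixes the setting. Sections III and IV give criteria for a general benefit, and Section V applies them to the wake. The main result needs only Theorems 2 and 3 and Lemma 1. Theorem 1 and the Appendix deal with the other general statements of [3]. All numbering and corrections refer to the arXiv version of [3].

## II. Preliminaries

### A. Notations

For a set $\mathcal P\subset\mathbb R$ and a real $c$, let $c\mathcal P=\{cx:x\in\mathcal P\}$. For a function $f:\mathbb R^2\to\mathbb R$ and a fixed $\beta>0$, put
$$F_k(x)=f(x,k\beta),\qquad S(x,y)=f(x,y)+f(-x,-y),\qquad S_k(x)=S(x,k\beta).$$

### B. Echelon formation, benefits and equilibria

There is a leader $0$ and there are followers $1,\dots,n$, with $n\ge2$. Agent $i$ is at $(x_i,y_i)$, where $y_i=-i\beta$ and $x_0=0$. Flight is in the positive $x$ direction. The benefit of agent $i$ and that of the group are
$$f^{(i)}=\sum_{j:\,0<|i-j|\le2}f(x_i-x_j,\,y_i-y_j),\qquad J=\sum_{i=0}^n f^{(i)}.$$

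As in [3], a vector $X=(x_1,\dots,x_n)$ is a *Nash equilibrium* (NE) if no follower $i$ can increase $f^{(i)}$ by replacing $x_i$ with another real number. It is a *cooperative equilibrium* (CE) if it is a local maximum of $J$.

### C. Problem formulation

Fix $\mathcal P=[-\alpha_l,-\alpha_s]$ with $0<\alpha_s\le\alpha_l$. An equilibrium is *of interest* if every gap $d_i=x_{i-1}-x_i$ lies in $[\alpha_s,\alpha_l]$. We want to exclude such equilibria. Throughout, $p=d_{n-1}$ and $q=d_n$ are the last two gaps.

**Assumption 1.** (a) $f$ is continuous, and is $C^1$ where $x\ne0$. (b) $f(x,-y)=f(x,y)$.

Under (b), agent $i$ receives $F_{|i-j|}(x_i-x_j)$ from its neighbor $j$, and $S_k(x)=F_k(x)+F_k(-x)$.

## III. Nonexistence of the NE of interest

### A. Three agents case

We first prove Theorems 1–3 of [3] together. The third uses the following assumptions.

**Assumption 2.** For some $-\alpha\in\mathcal P$, $F_1$ is strictly increasing to the left of $-\alpha$ and strictly decreasing to the right.

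**Assumption 3.** $F_2$ is strictly decreasing on $[-2\alpha,\infty)$.

For a closed interval $\mathcal I\subseteq2\mathcal P$, put
$$M=\max_{\mathcal P}F_1',\qquad \varepsilon_{\mathcal I}=\max_{\mathcal I}|F_2'|,\qquad \mathcal Q(\mathcal I)=\{x\in\mathcal P:|F_1'(x)|\le\varepsilon_{\mathcal I}\}.$$

**Theorem 1.** *Let $n=2$, let Assumption 1 hold, and choose $\mathcal I$ and $K$ in one of these ways:*

- *(a) $\mathcal I=2\mathcal P$ and $K=\mathcal P$;*
- *(b) $\mathcal I=2\mathcal P$ and $K=\mathcal Q(\mathcal I)$;*
- *(c) $\mathcal I=[-2\alpha_l,-2\alpha]$ and $K=\mathcal Q(\mathcal I)$, provided Assumptions 2 and 3 hold.*

*If $F_1'<-M$ on $-K$, there is no NE of interest.*

*Proof.* At such an NE, the two followers satisfy
$$F_1'(-p)+F_1'(q)=0,\qquad F_1'(-q)+F_2'(-p-q)=0.$$
The first equation gives $-q\notin K$. The second then gives $-p-q\notin\mathcal I$. This is possible only in case (c), with $p+q<2\alpha$. But then some follower is less than $\alpha$ behind its predecessor. By Assumptions 2 and 3, both terms of its benefit strictly increase when it moves slightly backward. ∎

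### B. General case

The Appendix extends these tests to $n\ge3$. For the wake, however, it is easier to compare two values of the benefit than to estimate its derivative.

**Theorem 2.** *Let $n\ge2$ and let Assumption 1(b) hold. Suppose that, for all $p,q,s\in[\alpha_s,\alpha_l]$,*
$$F_1(-2p-q)-F_1(q)>\max\{0,\ F_2(-p-s)-F_2(-2p-q-s)\}.\tag{1}$$
*Then there is no NE of interest.*

*Proof.* Move follower $n-1$ to the position $x_n-p$. With $s=d_{n-2}$, its benefit changes from
$$F_1(-p)+F_1(q)+F_2(-p-s)$$
to
$$F_1(-2p-q)+F_1(-p)+F_2(-2p-q-s).$$
The $F_2$ terms are absent when $n=2$. The terms $F_1(-p)$ cancel, so by (1) the follower gains. ∎

## IV. Nonexistence of the CE of interest

**Theorem 3.** *Let $n\ge2$. Suppose that $S_k$ is strictly decreasing on $(0,k\alpha_l]$ for both $k=1,2$, or that $S_k'>0$ on $(0,k\alpha_l]$ for both. Then there is no CE of interest.*

*Proof.* The part of $J$ that depends on $x_n$ is $S_1(q)+S_2(p+q)$. It strictly increases when agent $n$ moves slightly forward in the first case, and slightly backward in the second. ∎

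**Remark 1.** Suppose that Assumption 1(a) holds and that $\partial_xS\ne0$ on $(0,2\alpha_l]\times[\underline\beta,\infty)$ for some $0<\underline\beta\le\beta$. This set is connected, so $\partial_xS$ has one sign on it and Theorem 3 applies. This is Theorem 4 of [3], with its condition read as $\partial_xS\ne0$ (as in the appendix of [3]) and with $2\alpha_l$ in place of $\alpha_l$. With $\alpha_l$, the statement is false; see the Appendix.

## V. An application to line migratory formation

The birds have wingspan $2b$ and speed $U$. As in [3], set
$$a=\frac\pi4b,\qquad \beta=a+b,\qquad R=R(x)=r_0^2+\frac{D_f}{U}|x|,$$
with $r_0=0.04b$ and $D_f/U=1.05\times10^{-4}b$. Grouped by wingtip, the upwash in [3, Eq. (16)] is $\frac{\Gamma}{4\pi}[w(x,y-a)-w(x,y+a)]$. Here $\Gamma>0$ is the circulation, and
$$w(x,t)=\frac{t}{t^2+R}\Big(1-\frac x\ell\Big)-\frac{x}{x^2+r_0^2}\,\frac{t}{\ell_0},$$
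$$\ell=\sqrt{t^2+x^2+R},\qquad \ell_0=\sqrt{t^2+x^2+r_0^2}.$$
The benefit is the average upwash over the wing. Dropping the positive factor $\Gamma/(8\pi b)$, which does not affect equilibria, we have
$$f(x,y)=\int_{y-b}^{y+b}\big[w(x,\eta-a)-w(x,\eta+a)\big]\,d\eta.\tag{2}$$
Since $w$ is odd in $t$, Assumption 1(b) holds.

**Lemma 1.** *With $m=y^2-a^2-b^2$, the benefit (2) satisfies*
$$S(x,y)=\ln\left(1+\frac{8ab\,(m-R)}{\big((y-\beta)^2+R\big)\big((y+\beta)^2+R\big)}\right)\tag{3}$$
*for all $x,y$, and*
$$0\le f(x,y)\le\frac{2a}{x}\qquad\text{for }x\ge\tfrac23b,\ y\ge\beta.\tag{4}$$

*Proof.* The terms of $w$ that are odd in $x$ cancel in
$$w(x,t)+w(-x,t)=\frac{2t}{t^2+R}=\partial_t\ln(t^2+R).$$
Hence (2) gives $S=\ln(N_{b-a}/N_{b+a})$, where
$$N_c=\big((y-c)^2+R\big)\big((y+c)^2+R\big)=(y^2-c^2-R)^2+4y^2R.$$
For $c=b\mp a$ we have $y^2-c^2=m\pm2ab$. Thus $N_{b-a}-N_{b+a}=8ab(m-R)$, which proves (3).

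Now let $x\ge\frac23b$, so that $R\le x^2$, and let $t\ge0$. The first term of $w$ equals $\frac t\ell\cdot\frac1{\ell+x}$, and its second factor decreases with $t$. Therefore
$$\partial_tw\le\frac{x^2+R}{\ell^3(\ell+x)}-\frac{x}{\ell_0^3}\le0,$$
because $x^2+R\le x(\ell+x)$ and $\ell\ge\ell_0$. So $w$ decreases from $w(x,0)=0$. By its definition, it stays above $-1/x$.

Writing (2) with a primitive of $w$ in $t$ shows that $a$ and $b$ can be exchanged in the limits and shifts:
$$f(x,y)=\int_{y-a}^{y+a}\big[w(x,\eta-b)-w(x,\eta+b)\big]\,d\eta.$$
For $y\ge\beta$ we have $\eta-b\ge0$, so the integrand lies in $[0,1/x]$. This proves (4). ∎

**Theorem 4 (main result).** *For the benefit (2), with the parameters above and any $n\ge2$:*

- *(a) there is no NE of interest if $\frac23b\le\alpha_s\le\alpha_l\le20b$;*
- *(b) there is no CE of interest if $0<\alpha_s\le\alpha_l\le\frac U{D_f}(2ab-r_0^2)\approx14945b$.*

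For the geese of [3], $b=0.75$ m, so (a) covers $\mathcal P=[-15,-0.5]$ m. This contains the three intervals treated there by plots, namely $[-3.5,-0.5]$, $[-7,-2.5]$ and $[-14,-0.5]$. It also contains the interval $[-20b,-b]$ of their numerical search. Part (b) is Proposition 4 of [3].

### A. Absence of the NE of interest

*Proof of (a).* We check (1). Let $D=2p+q$, so that $2b\le D\le60b$ and $R(D)<0.008b^2$. For $y=\beta$ we have $m=2ab=\pi b^2/2$ and $4\beta^2+R(D)<12.8b^2$. So (3) gives
$$S_1(D)>\ln\Big(1+\frac{2\pi(\pi/2-0.008)}{0.008\cdot12.8}\Big)>\ln96>4.5.$$
By (4), the left side of (1) is
$$S_1(D)-F_1(D)-F_1(q)>4.5-\frac\pi4-\frac{3\pi}4>1.3.$$

For $y=2\beta$ and $0<x\le80b$, we have $0\le m-R\le4\beta^2$, and the denominator in (3) is at least $9\beta^4$. Since $4ab\le\beta^2$, it follows that $0\le S_2(x)<\ln2$. Substituting in $F_2(-x)=S_2(x)-F_2(x)$ and using (4), we get
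$$-\frac{2a}{x}\le F_2(-x)<\ln2\qquad\text{for }\tfrac23b\le x\le80b.$$
As $D+s\ge\frac83b$, the right side of (1) is at most $\ln2+\frac{3\pi}{16}<1.3$. Theorem 2 applies. ∎

### B. Absence of the CE of interest

*Proof of (b).* The hypothesis says that $R(\alpha_l)\le2ab$. For $k=1,2$ and $0<x\le k\alpha_l$,
$$R(x)\le2kab\le k^2\beta^2-a^2-b^2.$$
So at $y=k\beta$, the numerator in (3) is nonnegative and strictly decreasing in $x$. The denominator is positive and increasing. Thus $S_k$ is strictly decreasing on $(0,k\alpha_l]$, and Theorem 3 applies. ∎

**Remark 2.** Formula (3) also gives Lemma 1 of [3] for every $|y|>\sqrt{a^2+b^2}$, although we did not need it. Write the denominator as the monic quadratic $N(R)$. The derivative of $(m-R)/N(R)$ has the sign of $(R-m)^2-N(m)$. For $0<R\le2ab$ and $0<m<y^2$,
$$(R-m)^2\le R^2+m^2<4a^2b^2+4y^2m=N(m).$$
Hence $\partial_xS<0$ whenever $x>0$ and $R(x)\le2ab$.

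## VI. Conclusion

In the fixed-wing model of [3], and on the ranges of Theorem 4, a single move excludes each kind of equilibrium. A selfish second-to-last bird prefers to fly behind both of its lateral neighbors. A cooperative last bird prefers to move forward, because the wake dissipates with distance.

The selfish move is a finite one, as the definition of the NE in [3] allows. Excluding equilibria against small moves only is a stronger requirement, which Theorem 4(a) does not address. The derivative tests of Theorem 1 and the Appendix do exclude those equilibria whenever their hypotheses hold.

## Appendix: The remaining general statements of [3]

Nothing here is used in the proof of the main result.

### A. Derivative tests for $n\ge3$

Propositions 1–3 of [3] are stated there without proof. Cases (a) and (b) below give the first two. Case (c) is the third, with the term $-\varepsilon_{\mathcal I}$ added.

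**Proposition 1.** *Let $n\ge3$, let Assumption 1 hold, and choose $\mathcal I$ and $K$ as in Theorem 1. If $F_1'<-M-\varepsilon_{\mathcal I}$ on $-K$, there is no NE of interest.*

*Proof.* In all three cases, $F_2'\le\varepsilon_{\mathcal I}$ on $2\mathcal P$. At an NE of interest, stationarity of follower $n-1$ therefore gives $0\le M+F_1'(q)+\varepsilon_{\mathcal I}$. So $-q\notin K$. As in Theorem 1, stationarity of follower $n$ leaves only case (c), with $p+q<2\alpha$.

The same estimate for follower $n-2$, whose extra term $F_2'(p+q)$ is nonpositive, gives $-p\notin K$. Choose $i\in\{n-1,n\}$ with $d_i<\alpha$. Then $F_1'(-d_i)\le0$ and $-d_i\notin\mathcal Q(\mathcal I)$, so $F_1'(-d_i)<-\varepsilon_{\mathcal I}$. The other terms of $\partial f^{(i)}/\partial x_i$ sum to at most $\varepsilon_{\mathcal I}$. This contradicts stationarity. ∎

### B. Two counterexamples

*Proposition 3 of [3] fails without the added term.* Take $n=3$, $\mathcal P=[-2,-1]$, and continuous $F_1,F_2$ with
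$$F_1'(x)=\begin{cases}-10(x+1),&x<0,\\-\max\{13-2x,\,9\},&x>0,\end{cases}\qquad F_2'(x)=\max\{-x-3,\,-1\}.$$
Put $f=F_1+(y^2-\beta^2)(F_2-F_1)/(3\beta^2)$. Assumptions 1–3 hold with $\alpha=1$. For $\mathcal I=[-4,-2]$ we have $\varepsilon_{\mathcal I}=1$ and $\mathcal Q(\mathcal I)=[-1.1,-1]$. So $F_1'\le-10.8<-10=-M$ on $-\mathcal Q(\mathcal I)$, as that proposition requires.

Now take $X=(-2,-4,-5)$. When one follower moves to $x$, the derivative of its benefit is as follows, apart from finitely many points.

- Follower 1 has $F_1'(x)+F_1'(x+4)+F_2'(x+5)$. This equals $-8(x+2)$ on $(-4,-2]$, and is positive to the left of that interval and negative to the right.
- Follower 2 has $F_2'(x)+F_1'(x+2)+F_1'(x+5)$. This equals $-9(x+4)$ on $(-5,-3]$, and is positive to the left of that interval and negative to the right.
- Follower 3 has $F_2'(x+2)+F_1'(x+4)$. Both terms have the sign of $-(x+5)$.

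Each follower is thus at its global maximum, and $X$ is an NE of interest.

*Theorem 4 of [3] fails with the range $(0,\alpha_l]$.* Take $n=2$, $\mathcal P=[-2\pi/3,-1]$ and $f(x,y)=x-\cos x$. Then $\partial_xS=2\sin x>0$ on $(0,\alpha_l]$. Also $f_x(x,y)+f_x(-x,-y)=2$, so the condition holds in its literal printed form too. Yet
$$J=-2\big(\cos p+\cos q+\cos(p+q)\big)=3-\big|1+e^{\mathrm ip}+e^{\mathrm i(p+q)}\big|^2$$
has a global maximum at $p=q=2\pi/3$, which is a CE of interest.
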